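\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\tP}{\widetilde\Pi}

\begin{document}

\begin{center}
{\bf Exact Constants in the Rosenthal Inequality of Order $p\ge5$\\
for Sums with a Given Third Moment.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
For every real $p\ge5$ we find the exact Rosenthal bound for sums of independent
centered random variables when the third moment of the sum is prescribed. It is a
supremum over an explicit one-parameter family of Poisson laws with two jump sizes.
If the third moment of the sum is zero, the bound equals the known bound for
symmetric summands, although no symmetry is assumed. This last statement is false
for every $p\in(4,5)$.

\section{Introduction. Statement of problem.}

Let $p\ge3$, $q=p-2$, and let $\xi(1),\dots,\xi(n)$ be independent centered random
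variables in $L_p$, not all equal to zero. Put $X=\sum\xi(i)$ and
$$
A=\sum\E|\xi(i)|^p,\quad B=\E X^2,\quad \Gamma=\E X^3=\sum\E\xi(i)^3,\quad
R=\max(A^{1/p},B^{1/2}).
$$
The exact Rosenthal constant $C(p)$ is the supremum of $\|X\|_p/R$ over all $n$ and
all such families. The constant $S(p)$ is the same supremum over symmetric summands.

Below, $\Pi_\mu,\Pi'_\nu$ are independent Poisson variables with means $\mu,\nu$, a
tilde denotes centering, and $g(p)=p/(e\log p)$.

Rosenthal [1] proved that these constants are finite, and Johnson, Schechtman and
Zinn [2] found their order $p/\log p$. For symmetric summands and $p\ge4$, Utev [3]
found the exact upper bound for $\E|X|^p$ in terms of $A$ and $B$:
\begin{equation}\label{K}
K(A,B)=c_0^p\,\E|\Pi_{\lambda/2}-\Pi'_{\lambda/2}|^p,\qquad
c_0=(A/B)^{1/q},\quad\lambda=B/c_0^2 .
\end{equation}
In particular $S^p(p)=K(1,1)$; see also [4], [5].

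For general centered summands and $p\ge4$ the exact bound is
$c_0^p\,\E|\tP_\lambda|^p$, so that $C(p)=\|\tP_1\|_p$. This value of $C(p)$ is
given in [6] for even $p$. The bound was proved by Pinelis [9] for $p\ge5$ and by
Chen et al. [10] for $4<p<5$. For $p\le4$ one has $C(p)=S(p)$, by [9] and by a
theorem of Ivanisvili quoted in [10].

Naimark and Ostrovsky [7, Theorem 1] compared the two Poisson expressions with $g$.
Their computer-assisted calculation gives
\begin{equation}\label{NO}
\sup_{p\ge4}\frac{\|\tP_1\|_p}{g(p)}\approx1.77638,\qquad
\sup_{p\ge4}\frac{S(p)}{g(p)}\approx1.53572,
\end{equation}
with maxima at $p\approx33.46$ and $p\approx22.31$ respectively.

It is natural to ask how much symmetry the smaller constant requires. The closest
earlier work is that of M. Ibragimov and R. Ibragimov [8]. For $p=2m$ they estimated
the constant when the first $l$ odd moments of every summand vanish, with sharp
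results in the extreme cases $l=1$ and $l=m$.

For $0\le\gamma<1$ we define
$$
C(p,\gamma)=\sup\{\|X\|_p/R:\ |\Gamma|=\gamma R^3\}.
$$
Every sum has $|\Gamma|<R^3$, so $C(p)=\sup_\gamma C(p,\gamma)$. More generally,
$V(A,B,\Gamma)$ denotes the supremum of $\E|X|^p$ over the families with given
$A,B,\Gamma$. It is even in $\Gamma$. We shall see that the possible triples form
the open cone
$$
\mathcal K=\{(A,B,\Gamma):\ A,B>0,\ |\Gamma|<A^{1/q}B^{1-1/q}\}.
$$

{\bf We determine $C(p,\gamma)$ and $V(A,B,\Gamma)$ for all real $p\ge5$. For these
$p$, the single condition $\E X^3=0$ gives the same exact bound as the symmetry of
all the summands.}

We use Utev's comparison with a compound Poisson law [3]. From Pinelis [9] we take
the variation of the L\'evy measure and the monotonicity of
$t\mapsto\E|\rho+tY|^{p-4}$. Comparison of measures by sign changes is also
classical; see [11] for its use in Rosenthal problems. The main new ingredient is a
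concavity property with respect to the positive and negative parts of $A$, proved
in items 5--7 of Section 3.

\section{Main results.}

Let $A_+,A_-,B>0$ and
\begin{equation}\label{adm}
-A_-^{1/q}B^{1-1/q}<\Gamma<A_+^{1/q}B^{1-1/q}.
\end{equation}
The equation
\begin{equation}\label{w}
A_+^{1/q}w^{1-1/q}-A_-^{1/q}(B-w)^{1-1/q}=\Gamma
\end{equation}
has exactly one root $w\in(0,B)$, because its left side is strictly increasing. Put
$c=(A_+/w)^{1/q}$, $d=(A_-/(B-w))^{1/q}$ and
$$
Y(A_+,A_-,B,\Gamma)=c\,\tP_{w/c^2}-d\,\tP'_{(B-w)/d^2}.
$$

{\bf Theorem 1.} {\it Let $p\ge5$. Then
\begin{equation}\label{T1a}
C(p,0)=S(p)=\|\Pi_{1/2}-\Pi'_{1/2}\|_p,
\end{equation}
and for $0<\gamma<1$}
\begin{equation}\label{T1b}
C^p(p,\gamma)=\sup_{\gamma^q<a<1}\E|Y(a,1-a,1,\gamma)|^p>S^p(p).
\end{equation}

Consequently
$$
\sup_{p\ge5}C(p,0)/g(p)=\sup_{p\ge5}S(p)/g(p)\approx1.53572,
$$
where the decimal value is taken from [7]. So for $p\ge5$ the second constant in
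(\ref{NO}) replaces the first one whenever $\E X^3=0$.

The theorem also settles the intermediate cases of the problem in [8]: for
$p=2m\ge6$ the exact constant is $S(2m)$ for every $l\ge2$.

\vspace{2mm}
{\bf Theorem 2.} {\it Let $p\ge5$, $(A,B,\Gamma)\in\mathcal K$ and $\Gamma\ge0$. Then
\begin{equation}\label{T2a}
V(A,B,\Gamma)=\sup_{\Gamma^qB^{1-q}<a<A}\E|Y(a,A-a,B,\Gamma)|^p .
\end{equation}
For $\Gamma=0$ the supremum is attained at $a=A/2$, that is,}
\begin{equation}\label{T2b}
V(A,B,0)=K(A,B).
\end{equation}

The next result connects the two expansions in [7, Theorem 2], which correspond to
$\gamma=0$ and $\gamma\to1$.

\vspace{2mm}
{\bf Theorem 3.} {\it Let $p\ge5$, $0\le\gamma<1$ and $\mu=(1+\gamma)/2$. Then
\begin{equation}\label{T3a}
\|\tP_\mu-\tP'_{1-\mu}\|_p\le C(p,\gamma)\le\|\Pi_\mu-\Pi'_\mu\|_p .
\end{equation}
Let $M$ solve $M\log(M/\mu)=p$. As $p\to\infty$, uniformly in $\gamma$,}
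\begin{align}
C(p,\gamma)&=M e^{M/p-1}\,\bigl(1+O(\log p/p)\bigr)\label{T3b}\\
&=g(p)\left(1+\frac{\log\log p}{\log p}+\frac{1+\log\mu}{\log p}
+O\Bigl(\frac{\log^2\log p}{\log^2p}\Bigr)\right).\label{T3c}
\end{align}

The threshold $5$ in (\ref{T2b}) cannot be lowered, and (\ref{T1a}) does not extend
to all $p>4$.

\vspace{2mm}
{\bf Theorem 4.} {\it

(a) If $4<p<5$, then $V(\lambda,\lambda,0)>K(\lambda,\lambda)$ for all sufficiently
large $\lambda$.

(b) There is $\varepsilon>0$ such that $C(p,0)>S(p)$ for $4<p<4+\varepsilon$.}

\section{Auxiliary results.}

Throughout this section $p>4$, $s=p-4$ and $f(x)=|x|^p$.

Let $\mathcal H$ be the class of measures $H$ on $\mathbb R\setminus\{0\}$ that
charge both half-lines and satisfy $\int(x^{-2}+|x|^q)\,dH<\infty$. Let $Y_H$ be the
centered compound Poisson variable with L\'evy measure $x^{-2}H(dx)$. We write
$$
A_\pm(H)=\int x_\pm^q\,dH,\qquad B(H)=\int dH,\qquad\Gamma(H)=\int x\,dH,
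$$
and $A(H)=A_+(H)+A_-(H)$. Since $-\int x_-\,dH<\Gamma(H)<\int x_+\,dH$, H\"older's
inequality shows that these numbers satisfy (\ref{adm}). In particular
$(A(H),B(H),\Gamma(H))\in\mathcal K$.

\vspace{2mm}
{\bf 1. Comparison with a Poisson law.} For a family $\{\xi(i)\}$ put
$$
H(dx)=x^2\sum{\bf P}(\xi(i)\in dx).
$$
This measure belongs to $\mathcal H$ and has the same $A,B,\Gamma$ as the family.
Utev's theorem ([3, Theorem 4], in the form of [9, Theorem A]) states that, for $p>3$,
\begin{equation}\label{Utev}
\E|X|^p\le\E|Y_H|^p.
\end{equation}

{\bf 2. Lower bound for $V$.} {\it Every point of $\mathcal K$ is the triple of some
family. If $H\in\mathcal H$ consists of two atoms, $A(H)\le A$, $B(H)\le B$ and
$\Gamma(H)=\Gamma$, then}
\begin{equation}\label{low}
V(A,B,\Gamma)\ge\E|Y_H|^p .
\end{equation}

Let $(A,B,\Gamma)\in\mathcal K$ and choose $b<B$ with $(A,b,\Gamma)\in\mathcal K$.
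Take $N$ independent copies of the centered variable whose two values $y_1,y_2$ are
the roots of $y^2=(\Gamma/b)y+b/N$. Their total variance is $b$ and their total third
moment is $\Gamma$. Their total $p$-th absolute moment is at most $b\max|y_j|^q$,
which tends to $b|\Gamma/b|^q<A$. So for large $N$ there remain deficits $A',B'>0$ in
$A$ and $B$. We fill them exactly by finitely many symmetric variables with values
$0,\pm(A'/B')^{1/q}$. This proves the first assertion.

Now fix $0<\tau<1$. The variable $Y_{\tau H}$ is a sum of $N$ independent copies of
$Y_{\tau H/N}$. As $N\to\infty$, the triple of this family tends to
$\tau(A(H),B(H),\Gamma)$, because only the terms with exactly one jump contribute in
the limit. The point
$$
(A,B,\Gamma)-\tau(A(H),B(H),\Gamma)
$$
lies in the open set $\mathcal K$. Hence, for large $N$, we can adjoin an independent
family so that the total triple is exactly $(A,B,\Gamma)$. Jensen's inequality gives
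$V(A,B,\Gamma)\ge\E|Y_{\tau H}|^p$. Letting $\tau\to1$ yields (\ref{low}).

\vspace{2mm}
{\bf 3. Measures with two atoms.} A measure $w\delta_c+(B-w)\delta_{-d}$ has the
parameters $A_+,A_-,B,\Gamma$ if and only if $w,c,d$ are as in Section 2. So for each
$H\in\mathcal H$ there is exactly one two-atom measure $H^*\in\mathcal H$ with the
same four parameters. The variable $Y_{H^*}$ has the law of $Y(A_+,A_-,B,\Gamma)$.

\vspace{2mm}
{\bf 4. Reduction to two atoms.} {\it If $p\ge5$ and $H\in\mathcal H$, then}
\begin{equation}\label{two}
\E|Y_H|^p\le\E|Y_{H^*}|^p.
\end{equation}

Let $Y_\tau$ correspond to $(1-\tau)H+\tau H^*$. Expand $\E f(Y_\tau)$ according to
the numbers of jumps coming from $H$ and from $H^*$. The conditional moments grow
polynomially in these numbers, so the series may be differentiated term by term.
This gives
$$
\frac{d}{d\tau}\E f(Y_\tau)=\int G\,d(H^*-H),
$$
where
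$$
G(x)=\frac{\E[f(Y_\tau+x)-f(Y_\tau)-xf'(Y_\tau)]}{x^2}
=\int_0^1(1-\rho)\,\E f''(Y_\tau+\rho x)\,d\rho .
$$
For $x\ne0$ put
$$
r(x)=\frac{G''(x)}{|x|^s}
=p(p-1)(p-2)(p-3)\int_0^1(1-\rho)\rho^2\,\E|\rho+Y_\tau/x|^s\,d\rho .
$$
Since $s\ge1$ and $\E Y_\tau=0$, the function $t\mapsto\E|\rho+tY_\tau|^s$ is convex
and is minimal at $t=0$. Hence, on each half-line, $r$ is a nonincreasing function
of $|x|$.

The measures $H$ and $H^*$ have the same mass and first moment. We may therefore put
$$
D(y)=\int(x-y)_+\,d(H^*-H)=\int(y-x)_+\,d(H^*-H).
$$
If $\varphi\in C^2$ and $\varphi''(x)=O(1+|x|^s)$, then Taylor's formula at $0$ and
Fubini's theorem give $\int\varphi\,d(H^*-H)=\int\varphi''D\,dy$. Taking
$\varphi=x_\pm^q$, we get
\begin{equation}\label{D}
\int_0^\infty y^sD(y)\,dy=\int_{-\infty}^0|y|^sD(y)\,dy=0 .
\end{equation}

Let $-d$ and $c$ be the atoms of $H^*$. The function $D$ is continuous, nonpositive
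outside $(-d,c)$ and concave on $[-d,c]$.

If $D$ vanishes on one half-line, then by concavity $D\le0$ on the other, and
(\ref{D}) gives $D\equiv0$. Otherwise (\ref{D}) shows that $D$ takes positive values
on both half-lines. Then $\{D>0\}$ is an interval $(y_-,y_+)$ containing $0$, and
$$
\int_0^\infty G''D\,dy=\int_0^\infty\bigl(r(y)-r(y_+)\bigr)y^sD(y)\,dy\ge0 .
$$
The same argument applies to the negative half-line. In both cases $\E f(Y_\tau)$ is
nondecreasing, which proves (\ref{two}).

\vspace{2mm}
{\bf 5. An inequality for a cubic spline.} Let $u,v>0$ and $u+v=1$. Put $P=0$ outside
$[-v,u]$ and
$$
P(y)=\begin{cases}
(v+y)^3/(6v^2),& -v\le y\le0,\\[1mm]
\zeta^2\bigl(3-(2+u)\zeta\bigr)/6,\quad\zeta=1-y/u,& 0\le y\le u .
\end{cases}
$$
Define
$$
I(t)=\int_0^1(1-\rho)P(t-u\rho)\,d\rho,\qquad
J(t)=\int_0^1(3\rho-1)P(t+v\rho)\,d\rho .
$$
{\it Then for all real $t$}
\begin{equation}\label{spl}
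3vI(t)+uJ(t)\ge0 .
\end{equation}

We first list the properties of $P$. It is nonnegative and of class $C^1$, with
$P(0)=v/6$, $P'(0)=1/2$ and
\begin{equation}\label{P2}
P''(y)=\frac{v+y}{v^2}\ \text{ on }(-v,0),\qquad
P''(y)=\frac{(2+u)y-u(1+u)}{u^3}\ \text{ on }(0,u).
\end{equation}
It is log-concave, since each piece is a product of positive linear factors and the
pieces join in a $C^1$ manner. Its maximum is at $y_0=u^2/(2+u)$, and
$$
P(y_0)=\frac{2}{3(2+u)^2},\qquad P'\ge-\frac1{2u(2+u)} .
$$

Discarding the range $\rho>2/3$ and integrating by parts, we obtain
\begin{equation}\label{J}
J(t)\ge v\int_0^{2/3}\Bigl(\rho-\frac32\rho^2\Bigr)P'(t+v\rho)\,d\rho
\ge-\frac{v}{27u(2+u)} .
\end{equation}
Thus (\ref{spl}) holds wherever $I(t)\ge\kappa$, where $\kappa=1/(81(2+u))$. It also
holds for $t\ge u$, because $J(t)=0$ there.

The function $I$ is a convolution of log-concave functions and so is log-concave.
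Moreover $I(u)=(3-u)/120>\kappa$. It therefore suffices to find $t_0\le u$ such that
$I(t_0)\ge\kappa$ and (\ref{spl}) holds for all $t\le t_0$.

\vspace{1mm}
{\it Case $u\le1/2$.} We take $t_0=0$. For $t\le-v$, the first inequality in
(\ref{J}) gives $J(t)\ge0$. Let $t=-v(1-z)$ with $0\le z\le1$. Since $u\le v$,
$$
I(t)\ge\frac v6\int_0^z(1-\rho)(z-\rho)^3\,d\rho
=\frac v6\Bigl(\frac{z^4}4-\frac{z^5}{20}\Bigr).
$$
In particular $I(0)\ge v/30>\kappa$.

Split $J(t)$ at $\rho=1-z$. On the first part $P(t+v\rho)=v(z+\rho)^3/6$. On the
second part we use $0\le P\le v/4$, which holds because
$(2+u)^2(1-u)\ge25/8>8/3$. We get
$$
J(t)\ge\frac v6\Bigl(\frac7{20}-\frac{3z}4+\frac{z^4}4+\frac{3z^5}{20}
-\frac{(3z-2)_+^2}4\Bigr).
$$
Hence
$$
3vI+uJ\ge u(3I+J)\ge\frac{uv}6\,\psi(z),\qquad
\psi(z)=z^4-\frac{3z}4+\frac7{20}-\frac{(3z-2)_+^2}4 .
$$
On $[0,2/3]$ the minimum of $\psi$ is at $z_1=(3/16)^{1/3}<3/5$, and it equals
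$7/20-9z_1/16>0$. On $[2/3,1]$ the function $\psi$ increases, because $\psi'(2/3)>0$
and $\psi''=12z^2-9/2>0$. So $\psi>0$, and this case is proved.

\vspace{1mm}
{\it Case $u\ge1/2$.} We take $t_0=(u-v)/3$. Then $0\le t_0\le y_0\le u/3$. By
(\ref{P2}), $P$ is convex on $[-v,0]$ and concave on $[0,3u/5]$. We claim that
$$
P(y)\ge(y+v/3)/5\qquad(-v/3\le y\le y_0).
$$
For $y\le0$ this follows from the tangent bound $P(y)\ge(y+v/3)/2$. On $[0,y_0]$ it
follows by concavity, since $P(y_0)\ge2/27>1/15\ge(y_0+v/3)/5$. Consequently
$$
I(t_0)\ge\frac u5\int_0^{1/3}(1-\rho)\Bigl(\frac13-\rho\Bigr)d\rho
=\frac{4u}{405}\ge\kappa .
$$

On $[t_0,t_0+v]\subset[0,u]$ the function $P$ is a cubic polynomial. Therefore
$$
J(t_0)=\frac12P(t_0+v)-\frac{v^2}{24}P''(t_0+3v/5),
$$
as one checks on monomials of degree at most three. Since $t_0+3v/5\le3u/5$, this
gives $J(t_0)\ge0$.

For $t<t_0$ the ratio $\omega(\rho)=P(t+v\rho)/P(t_0+v\rho)$ is nondecreasing on
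$(0,1)$, by log-concavity. So $(3\rho-1)(\omega(\rho)-\omega(1/3))\ge0$, and
$J(t)\ge\omega(1/3)J(t_0)\ge0$. This completes the proof of (\ref{spl}).

\vspace{2mm}
{\bf 6. Second derivatives in the case $\Gamma=0$.} Fix $B>0$ and put
$$
\Phi(A_+,A_-)=\E|Y(A_+,A_-,B,0)|^p,\qquad A_\pm>0 .
$$
This function is symmetric in its two arguments. The two-atom measures of mass $B$
with $\Gamma=0$ are
$$
H=B(v\delta_c+u\delta_{-d}),\qquad u=\frac c{c+d},\quad v=\frac d{c+d},\quad c,d>0 .
$$
For them $A_+=Bvc^q$ and $A_-=Bud^q$. Let $\partial_1=c\,\partial/\partial c$ and
$\partial_2=d\,\partial/\partial d$, so that $\partial_1u=\partial_2v=uv$. By item 3
the map $(c,d)\mapsto(A_+,A_-)$ is a bijection of $(0,\infty)^2$. It is a
diffeomorphism, because the matrix
\begin{equation}\label{Jac}
\begin{pmatrix}\partial_1\log A_+&\partial_2\log A_+\\
\partial_1\log A_-&\partial_2\log A_-\end{pmatrix}
=\begin{pmatrix}q-u&u\\ v&q-v\end{pmatrix}
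\end{equation}
has determinant $q^2-q>0$.

Introduce the operators
\begin{align*}
G_x\varphi(z)&=\frac{\varphi(z+x)-\varphi(z)-x\varphi'(z)}{x^2}
=\int_0^1(1-\rho)\varphi''(z+\rho x)\,d\rho,\\
\dot G_x\varphi(z)&=x\frac{\partial}{\partial x}G_x\varphi(z)
=\int_0^1(2\rho-1)\varphi''(z+\rho x)\,d\rho .
\end{align*}
Put $\Lambda=B(vG_c+uG_{-d})$ and $\Lambda_j=\partial_j\Lambda$. All these operators
commute. Differentiation gives
\begin{equation}\label{Lj}
\Lambda_1=B\bigl(v\dot G_c-uv(G_c-G_{-d})\bigr),\qquad
\Lambda_2=B\bigl(u\dot G_{-d}+uv(G_c-G_{-d})\bigr),
\end{equation}
\begin{equation}\label{L12}
\partial_2\Lambda_1=u\Lambda_1+v\Lambda_2 .
\end{equation}

Let $Y=c\tP_\mu-d\tP'_\nu$, and let $\varphi\in C^1$ have a derivative of polynomial
growth. The Poisson series gives
\begin{align*}
\frac{\partial}{\partial\mu}\E\varphi(Y)&=\E[\varphi(Y+c)-\varphi(Y)-c\varphi'(Y)],\\
\frac{\partial}{\partial c}\E\varphi(Y)&=\mu\,\E[\varphi'(Y+c)-\varphi'(Y)],
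\end{align*}
and similar formulas for $\nu$ and $d$. By the chain rule, the derivative $\partial$
in any parameter of a two-atom measure $H$ therefore satisfies
\begin{equation}\label{rule}
\partial\,\E\varphi(Y_H)=\E\,(\partial\Lambda)\varphi(Y_H),\qquad
\Lambda=\int G_x\,H(dx).
\end{equation}
Write $F=\E f(Y_H)$ and $\langle T\rangle=\E\,Tf(Y_H)$. Then (\ref{rule}) gives
$$
\partial_jF=\langle\Lambda_j\rangle,\qquad
\partial_1\partial_2F=\langle\Lambda_1\Lambda_2+\partial_2\Lambda_1\rangle,\qquad
B\,\partial_B\partial_jF=\partial_jF+\langle\Lambda_j\Lambda\rangle .
$$

Let $\Phi_\pm=\partial\Phi/\partial A_\pm$. We have
$\partial_jF=\Phi_+\partial_jA_++\Phi_-\partial_jA_-$. The Hessian of $\Phi$,
evaluated on the basis $(\partial_jA_+,\partial_jA_-)$, $j=1,2$, has the entries
$$
Q_{jk}=\partial_j\partial_kF-\Phi_+\partial_j\partial_kA_+
-\Phi_-\partial_j\partial_kA_- .
$$
Since $A_\pm=(\Lambda x_\pm^p)(0)$, identity (\ref{L12}) gives
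$\partial_1\partial_2A_\pm=u\partial_1A_\pm+v\partial_2A_\pm$. Hence
$$
Q_{12}=\langle\Lambda_1\Lambda_2\rangle .
$$

Replacing $(c,d,B)$ by $(tc,td,t^2B)$ multiplies $Y_H$ by $t$. So
$(\partial_1+\partial_2+2B\partial_B)F=pF$, and therefore
$$
(\partial_1+\partial_2)\partial_jF=q\,\partial_jF-2\langle\Lambda_j\Lambda\rangle .
$$
Also $(\partial_1+\partial_2)A_\pm=qA_\pm$. It follows that
$Q_{j1}+Q_{j2}=-2\langle\Lambda_j\Lambda\rangle$.

Thus, {\it for every $p>4$, the Hessian form of $\Phi$ in this basis is}
\begin{equation}\label{Q}
Q(x,y)=-2x^2\langle\Lambda_1\Lambda\rangle-2y^2\langle\Lambda_2\Lambda\rangle
-(x-y)^2\langle\Lambda_1\Lambda_2\rangle .
\end{equation}

{\bf 7. Concavity.} {\it Let $p\ge5$. Then $\Phi$ is concave on $(0,\infty)^2$.
Moreover, every $H\in\mathcal H$ with $\Gamma(H)=0$ satisfies}
\begin{equation}\label{zero}
\E|Y_H|^p\le K(A(H),B(H)).
\end{equation}

Put $\ell=c+d$ and $\theta=1/4+v/2$, so that $1-\theta=1/4+u/2$. For smooth
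$\varphi$, formulas (\ref{Lj}) and (\ref{P2}) give
$$
\Lambda_1\varphi(z)=Buv\int P''(y)\varphi''(z+\ell y)\,dy
=Buv\ell^2\int P(y)\varphi^{(4)}(z+\ell y)\,dy,
$$
$$
(2\theta\Lambda+\Lambda_2)\varphi(z)=\frac B2\int_0^1
\bigl[3v(1-\rho)\varphi''(z+c\rho)+u(3\rho-1)\varphi''(z-d\rho)\bigr]d\rho .
$$
Composing these operators, we find
$$
\Lambda_1(2\theta\Lambda+\Lambda_2)\varphi(z)
=\frac{B^2uv\ell^2}2\int\bigl(3vI(t)+uJ(t)\bigr)\varphi^{(6)}(z+\ell t)\,dt .
$$
By (\ref{spl}) this is nonnegative whenever $\varphi^{(6)}\ge0$. The same holds for
$\Lambda_1\Lambda\varphi$, because $P\ge0$.

For $p\ge5$ the function $f^{(4)}$ is convex, so the mollifications of $f$ have a
nonnegative sixth derivative. The two composed operators involve only finitely many
values of $\varphi,\varphi',\varphi''$. We may thus pass to the limit $\varphi=f$.
The reflection $z\mapsto-z$ exchanges the indices $1,2$ and the numbers $u,v$.
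Altogether we obtain
$$
\langle\Lambda_j\Lambda\rangle\ge0,\qquad
2\theta\langle\Lambda_1\Lambda\rangle\ge-\langle\Lambda_1\Lambda_2\rangle,\qquad
2(1-\theta)\langle\Lambda_2\Lambda\rangle\ge-\langle\Lambda_1\Lambda_2\rangle .
$$

If $\langle\Lambda_1\Lambda_2\rangle\ge0$, then (\ref{Q}) gives $Q\le0$ at once.
Otherwise, by the Cauchy--Schwarz inequality,
$$
Q(x,y)\le\langle\Lambda_1\Lambda_2\rangle
\Bigl(\frac{x^2}\theta+\frac{y^2}{1-\theta}-(x-y)^2\Bigr)\le0 .
$$
So $\Phi$ is concave.

Finally, let $H\in\mathcal H$ have the parameters $A_+,A_-,B$ and $\Gamma=0$. By
(\ref{two}) and by the symmetry and concavity of $\Phi$,
$$
\E|Y_H|^p\le\Phi(A_+,A_-)\le\Phi(A/2,A/2)=K(A,B).
$$

\section{Proof of the main results.}

{\bf Proof of Theorems 1 and 2.} By (\ref{Utev}) and (\ref{two}), every family
satisfies
\begin{equation}\label{four}
\E|X|^p\le\E|Y(A_+,A_-,B,\Gamma)|^p,\qquad A_\pm=\sum\E\,\xi(i)_\pm^p .
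\end{equation}
For $\Gamma\ge0$, the admissible values of $A_+$ in (\ref{adm}) are
$\Gamma^qB^{1-q}<A_+<A$. This gives the upper bound in (\ref{T2a}). The lower bound
is (\ref{low}). Equality (\ref{T2b}) follows from item 7.

Next consider a family with $R=1$ and $|\Gamma|=\gamma$. After a change of sign we
may assume $\Gamma=\gamma$. Since $A,B\le1$, inequalities (\ref{four}) and
(\ref{low}) give $\E|X|^p\le V(1,1,\gamma)$. Conversely, every family with $A=B=1$
has $R=1$. By homogeneity,
\begin{equation}\label{CV}
C^p(p,\gamma)=V(1,1,\gamma).
\end{equation}
This proves (\ref{T1a}) and the equality in (\ref{T1b}).

For the strict inequality, put
$$
H_\gamma=\frac{1+\gamma}2\,\delta_1+\frac{1-\gamma}2\,\delta_{-1},\qquad
k(\gamma)=\E|Y_{H_\gamma}|^p,\qquad|\gamma|<1 .
$$
The function $k$ is even, $k(0)=S^p(p)$, and $V(1,1,\gamma)\ge k(\gamma)$ by
(\ref{low}). By (\ref{rule}) we have $k''(\gamma)=\E\,T^2f(Y_{H_\gamma})$, where
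$$
T\varphi(z)=\frac12(G_1-G_{-1})\varphi(z)
=\frac14\int_{-1}^1(1-|y|)^2\varphi'''(z+y)\,dy .
$$
The distribution $f^{(6)}$ is a nonnegative measure that charges every neighbourhood
of $0$. Hence $T^2f\ge0$, with strict inequality on $(-2,2)$. The variable
$Y_{H_\gamma}$ has an atom at $-\gamma$, so $k''>0$. Therefore $k(\gamma)>k(0)$ for
$\gamma\ne0$.

\vspace{2mm}
{\bf Proof of Theorem 3.} The lower bound in (\ref{T3a}) is the inequality
$V(1,1,\gamma)\ge k(\gamma)$ just used.

For the upper bound, let $H$ be the measure of a family with $A=B=1$ and
$\Gamma=\gamma$. The measure $H+\gamma\delta_{-1}$ has $A=B=2\mu$ and $\Gamma=0$. By
(\ref{Utev}), Jensen's inequality and (\ref{zero}),
$$
\E|X|^p\le\E|Y_H|^p\le\E|Y_{H+\gamma\delta_{-1}}|^p\le K(2\mu,2\mu)
=\E|\Pi_\mu-\Pi'_\mu|^p .
$$
Together with (\ref{CV}), this proves (\ref{T3a}). It follows that
\begin{equation}\label{sand}
\|\Pi_\mu\|_p-1\le C(p,\gamma)\le2^{1/p}\|\Pi_\mu\|_p .
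\end{equation}

What remains is the usual largest-term estimate for a Poisson moment; compare [7].
All estimates are uniform in $\mu\in[1/2,1]$. The concave function
$U(x)=p\log x-x\log(x/\mu)+x$ has its maximum at $M\sim p/\log p$, and
$U(M)=p\log M-p+M$. For integers $j\ge1$,
$$
e^{U(j)}/(ej)\le j^p\mu^j/j!\le e^{U(j)} .
$$
For $j\ge2p$ the ratio of consecutive terms $j^p\mu^j/j!$ is at most $1/2$. Also
$U(\lceil M\rceil)=U(M)+O(1)$, because $U''(x)=-p/x^2-1/x$. Hence
$\log\E\Pi_\mu^p=U(M)+O(\log p)$, and (\ref{sand}) gives (\ref{T3b}).

The number $W=p/M$ satisfies $W+\log W=\log p-\log\mu$. Thus
$$
W=\log p-\log\log p-\log\mu+O(\log\log p/\log p).
$$
Substituting this into $Me^{M/p-1}=p\,e^{1/W}/(eW)$ gives (\ref{T3c}).

\vspace{2mm}
{\bf Proof of Theorem 4.} We use item 6 with $c=d=1$ and $B=\lambda$, so that
$A_\pm=\lambda/2$. By (\ref{Jac}), the direction $(x,y)=(1,-1)$ corresponds to a
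positive multiple of $(1,-1)$ in the variables $(A_+,A_-)$. If $Q(1,-1)>0$, then the
symmetry of $\Phi$ and (\ref{low}) give, for small $a>0$,
$$
V(\lambda,\lambda,0)\ge\Phi(\lambda/2+a,\lambda/2-a)>\Phi(\lambda/2,\lambda/2)
=K(\lambda,\lambda).
$$
For $\lambda=1$ this implies $C(p,0)>S(p)$, because $C^p(p,0)\ge V(1,1,0)$. So in
both parts it is enough to prove that $Q(1,-1)>0$.

For $4<p<6$, a change of variable shows that
$$
f(z)=b_p\int_0^\infty\Bigl(1-\frac{t^2z^2}2+\frac{t^4z^4}{24}-\cos tz\Bigr)
\frac{dt}{t^{p+1}},\qquad b_p>0 .
$$
This formula may be differentiated twice under the integral sign. The operator
products in (\ref{Q}) annihilate polynomials of degree at most five, because
$\Lambda_1$ and $\Lambda_2$ annihilate cubics and each factor lowers the degree by
at least two.

By (\ref{Lj}), the operators $\Lambda,\Lambda_1,\Lambda_2$ multiply $e^{itz}$ by
$-\lambda(1-\cos t)$, $\lambda(\alpha+i\beta)$ and $\lambda(\alpha-i\beta)$
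respectively, where
$$
\alpha(t)=1-\cos t-\frac t2\sin t,\qquad\beta(t)=t+\frac t2\cos t-\frac32\sin t .
$$
Since $\E\cos(tY_H)=e^{-\lambda(1-\cos t)}$, we obtain
\begin{equation}\label{Four}
Q(1,-1)=4b_p\lambda^2\int_0^\infty N(t)\,e^{-\lambda(1-\cos t)}\frac{dt}{t^{p+1}},
\end{equation}
where
$$
N=\alpha^2+\beta^2-(1-\cos t)\alpha=\beta^2-\frac t2\,\alpha\sin t .
$$

{\it (a)} We have $\beta(2\pi)=3\pi$. Integrating over $|t-2\pi|\le\lambda^{-1/2}$,
we see that $\alpha^2+\beta^2$ contributes at least a positive constant times
$\lambda^{-1/2}$ to the integral in (\ref{Four}).

Further, $\alpha(t)=O(\min(t^4,t))$. So the term $(1-\cos t)\alpha$ contributes
$O(\lambda^{-(6-p)/2})$ on $(0,\pi)$ and $O(\lambda^{-1})$ on $(\pi,\infty)$. For
$p<5$ both quantities are $o(\lambda^{-1/2})$. Hence $Q(1,-1)>0$ for large $\lambda$.

\vspace{1mm}
{\it (b)} Let $\lambda=1$. The integral in (\ref{Four}) is continuous in $p$ at
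$p=4$, by dominated convergence. It suffices to show that it is positive at $p=4$.

Write $\alpha=2\sin\frac t2\,(\sin\frac t2-\frac t2\cos\frac t2)$. On $(0,\pi)$ this
gives $\alpha\le t^4/24$. So the contribution of $(0,\pi)$ is at least
$$
-\frac1{48}\int_0^\pi e^{\cos t-1}\sin t\,dt=-\frac{1-e^{-2}}{48}>-0.0181 .
$$
For $t\ge5\pi/2$ we have $\beta\ge(t-3)/2>2$, and so $N\ge0$. On $[\pi,5\pi/2]$ we
have $\alpha\sin t\le0$, and so $N\ge\beta^2$.

On any interval the Cauchy--Schwarz inequality gives
$$
\int\beta^2e^{\cos t-1}t^{-5}dt\ge
\frac{\bigl(\int\beta t^{-4}dt\bigr)^2}{\int e^{1-\cos t}t^{-3}dt},
\qquad\text{where}\quad
\frac{\beta}{t^4}=-\frac12\Bigl(\frac{t-\sin t}{t^3}\Bigr)' .
$$
On $[\pi,3\pi/2]$ we have $\int\beta t^{-4}dt>0.0233$, and the denominator is at most
$e^2\int t^{-3}dt<0.208$.

On $[3\pi/2,5\pi/2]$ we have $\int\beta t^{-4}dt>0.0202$. Here
$e^{1-\cos t}\le e-(e-1)\cos t$, and Jensen's inequality gives
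$\int t^{-3}\cos t\,dt\ge2(2\pi)^{-3}$. So the denominator is at most
$$
e\int t^{-3}dt-2(e-1)(2\pi)^{-3}<0.0254 .
$$

The two intervals together contribute more than $0.0026+0.0160=0.0186$. This exceeds
$0.0181$, so the integral is positive.

\section{Concluding Remark.}

Equality (\ref{T1a}) extends to vectors by the standard device of Gaussian
averaging. Let $p\ge5$, and let $\eta(i)$ be independent centered random vectors in
a real separable Hilbert space, with finite $p$-th moments. Put $X=\sum\eta(i)$,
$A=\sum\E\|\eta(i)\|^p$ and $B=\E\|X\|^2>0$. {\it If $\E(X,y)^3=0$ for every vector
$y$, then}
$$
\E\|X\|^p\le K(A,B)\le S^p(p)\max(A,B^{p/2}).
$$
For symmetric vectors this constant is due to Utev; see [7, Section 5].

By item 7 the function $K(\cdot,1)$ is concave. Hence
$$
\widehat K(A,D)=K(A,D^{2/p})=D\,K(A/D,1)
$$
is concave, positive and homogeneous of degree one on $(0,\infty)^2$. Such a function
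is nondecreasing in each variable. This gives the second inequality, and it allows us
to assume, by taking projections, that the dimension is finite.

Let $Z$ be an independent standard Gaussian vector, and let $m_p$ be the $p$-th
absolute moment of a standard normal variable. For fixed $Z$, let $A(Z),B(Z)$ be the
parameters of the real variables $(\eta(i),Z)$. Then $\E A(Z)=m_pA$, and Minkowski's
inequality gives $\E B(Z)^{p/2}\le m_pB^{p/2}$. By (\ref{T2b}) and Jensen's
inequality,
$$
m_p\E\|X\|^p=\E|(X,Z)|^p\le\E\widehat K\bigl(A(Z),B(Z)^{p/2}\bigr)\le m_pK(A,B).
$$

We have not found the exact values of $V(A,B,\Gamma)$ or $C(p,\gamma)$ for $4<p<5$.
Theorem 4 shows that in this range the bound $V$ has a different form even when
$\Gamma=0$.

\vspace{4mm}
\noindent{\bf References.}

\begin{enumerate}
\item Rosenthal H.P. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of
independent random variables. Israel J. Math., 1970, V. 8, p. 273--303.

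\item Johnson W.B., Schechtman G., Zinn J. Best constants in moment inequalities for
linear combinations of independent and exchangeable random variables. Ann. Probab.,
1985, V. 13, p. 234--253.

\item Utev S.A. Extremal problems in moment inequalities. In: Limit Theorems of
Probability Theory, Nauka, Novosibirsk, 1985, p. 56--75.

\item Figiel T., Hitczenko P., Johnson W.B., Schechtman G., Zinn J. Extremal
properties of Rademacher functions with applications to the Khintchine and Rosenthal
inequalities. Trans. Amer. Math. Soc., 1997, V. 349, p. 997--1027.

\item Ibragimov R., Sharakhmetov Sh. On an exact constant for the Rosenthal
inequality. Teor. Veroyatnost. i Primenen., 1997, V. 42, p. 341--350.

\item Ibragimov R., Sharakhmetov Sh. The exact constant in the Rosenthal inequality
for random variables with mean zero. Teor. Veroyatnost. i Primenen., 2001, V. 46,
p. 134--138.

\item Naimark B., Ostrovsky E. Exact constants in the Rosenthal moment inequalities
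for sums of independent centered random variables. arXiv:math/0411614, 2004.

\item Ibragimov M., Ibragimov R. Optimal constants in the Rosenthal inequality for
random variables with zero odd moments. Statist. Probab. Lett., 2008, V. 78,
p. 186--189.

\item Pinelis I. Exact Rosenthal-type bounds. Ann. Probab., 2015, V. 43,
p. 2511--2544.

\item Chen X., Hu H., Hu Y., Li J., Wang W., Yang L. The completion of the exact
Rosenthal bound and the transition at the fourth moment. arXiv:2612.42521.

\item Chasapis G., Eskenazis A., Tkocz T. Sharp Rosenthal-type inequalities for
mixtures and log-concave variables. arXiv:2203.04139, 2022.
\end{enumerate}

\end{document}
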